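\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

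\title{Estimation of a Small Diffusivity in the Stochastic Allen--Cahn Equation via Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diffusivity $\eps$ of the one-dimensional stochastic Allen--Cahn equation can be estimated from the spatial quadratic variation or the temporal quartic variation of $N$ observations. We ask how large $N$ must be when $\eps$ is small. We prove that the spatial estimator is consistent if and only if $N\eps^{2/3}\to\infty$, and the temporal one if and only if $N\eps^{1/3}\to\infty$. Each overestimates $\eps$ by a universal factor, determined by the stationary solution of the heat equation with a purely cubic drift.

Using this field, we build corrected estimators with relative error of order $N^{-1/2}$ and confidence intervals that are valid uniformly in $\eps\in(0,1]$. No design of $N$ space--time points gives a better rate near any value of $\eps$. We also show that, as $\eps\to0$, a complete snapshot of the solution cannot consistently distinguish the double-well potential from a single well.
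\end{abstract}

\section{Introduction}

This paper concerns the diffusivity $\eps\in(0,1]$ of the stochastic Allen--Cahn equation
\begin{equation}\label{AC}
\partial_tu=\eps\,\partial_x^2u+u-u^3+\dot W,\qquad (t,x)\in[0,T]\times\T,\qquad u(0,\cdot)=0,
\end{equation}
where $\T=\R/\mathbb Z$ and $\dot W$ is a space--time white noise. Chony Acosta, Olivera and Tudor \cite{COT} studied two estimators for this model. The first, $\widehat\eps_{N,t}$, inverts the quadratic variation of $u(t,\cdot)$ over $N$ grid steps. The second, $\widehat\eps_{N,x}$, inverts the quartic variation of $u(\cdot,x)$. Both are consistent when $\eps$ is fixed and $N\to\infty$.

\medskip

The motivation in \cite{COT} is phase separation, where $\sqrt\eps$ is read as the width of the interface between the phases $u\approx\pm1$. This reading presupposes that $\eps$ is small, and it raises a question: \emph{how many observations are needed to estimate a small $\eps$ with a small relative error?} One might guess that the spatial grid has to resolve the interface, so that the threshold is $N\approx\eps^{-1/2}$. One might also guess that the size of $\eps$ is irrelevant to the temporal estimator, as it is for the linear equation on the line. Both guesses turn out to be wrong.

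\medskip

Exact variations of the stochastic heat equation go back to \cite{PT,Sw}. Central limit theorems are given in \cite{BT,Ch} and, for semilinear equations, in \cite{CKP,CNT,HT}. In these works the diffusivity is fixed. Inference under small diffusivity was developed by Gaudlitz and Rei\ss{} \cite{GR} and by Gaudlitz \cite{Ga}, whose target is a globally Lipschitz reaction term. The error caused by estimating the diffusivity as it vanishes is singled out as a difficulty in \cite[Remark 3.7]{Ga}. The sharp interface theory, see for instance \cite{Fu,OWW}, assumes weak noise and does not cover \eqref{AC}.

\medskip

We answer the question for all $N$ and $\eps$. Let $\delta\asymp1/N$ be the mesh. We prove that, uniformly in $\eps\in(0,1]$,
\[
\frac{\widehat\eps_{N,t}}{\eps}=\Gamma(\delta\eps^{-2/3})\bigl(1+O_\PP(N^{-1/2})\bigr),\qquad
\frac{\widehat\eps_{N,x}}{\eps}=\Psi(\delta\eps^{-1/3})\bigl(1+O_\PP(N^{-1/2})\bigr).
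\]
The functions $\Gamma$ and $\Psi$ contain no parameter, and $\Gamma(a)-1\asymp\Psi(a)-1\asymp a$ on all of $(0,\infty)$. Consistency is therefore equivalent to $N\gg\eps^{-2/3}$ in space and to $N\gg\eps^{-1/3}$ in time. The centered central limit theorem is equivalent to $N\gg\eps^{-4/3}$ and $N\gg\eps^{-2/3}$, respectively (Theorems \ref{thm:S} and \ref{thm:T}).

These thresholds come from the estimators and are not forced by the data. We give corrected estimators for which a fixed relative accuracy requires a number of observations \emph{independent of $\eps$} (Theorems \ref{thm:Sc} and \ref{thm:Tc}). Their rate $N^{-1/2}$ is optimal near every $\eps$, among all designs of $N$ points (Theorem \ref{thm:lower}). Finally, Theorem \ref{thm:well} explains why $\sqrt\eps$ plays no role: a snapshot does not reveal whether the potential has two wells at all.

\medskip

The usual comparison of $u$ with the linear equation is not uniform in $\eps$. We compare a rescaling of $u$ with the stationary solution $\Phi$ of $\partial_s\Phi=\partial_y^2\Phi-\Phi^3+\xi$ on the line. Such infinite-volume dynamics were constructed by Iwata \cite{Iw}, and the description of their equilibrium by an anharmonic oscillator is classical \cite{SSF,Si}. Our a priori bound is a simple case of those of Moinat and Weber \cite{MW}. Noise combined with a cubic drift is known to act as a damping \cite{HRW}, and Feynman--Kac bounds for the linearized equation are used to prove infinite-volume ergodicity in \cite{DHYZ}. We also use the comparison of martingales by It\^o's formula, in the spirit of Hajek \cite{Ha}, and the representation of a score by a Skorokhod integral, due to Gobet \cite{Go}.

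\medskip

Section 2 collects standard facts. Section 3 constructs $\Phi$ and studies its increments and variations. Section 4 contains the statistical results. Two technical estimates are proved in the Appendix.

\section{Preliminaries}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, where $p\ge2$ is arbitrary, and $\Rightarrow$ for convergence in law. Positive constants $c,C$ may depend on $p$, on $T$ and on the observation window. They never depend on $\eps$, on $N$, or on the parameters $m$ and $L$ below.

In Subsection 4.1, equation \eqref{AC} will be reduced to
\begin{equation}\label{R}
\partial_s\phi=\partial_y^2\phi+m\phi-\phi^3+\xi,\qquad |m|\le1.
\end{equation}
Here $\xi$ is a white noise on $\R^2$ with respect to a filtration $(\cF_s)$, and points are written $z=(s,y)$. For an interval $I$ of length $L\ge1$, let $\xi^I$ be the periodic extension of the restriction of $\xi$ to $\R\times I$. It is a white noise on $\R\times\T_L$, where $\T_L=\R/L\mathbb Z$.

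By a \emph{solution} we mean a continuous adapted mild solution of \eqref{R}, driven by $\xi$ or by some $\xi^I$, which has bounded moments on bounded time intervals and which either starts from zero or is stationary in time. The heat kernels of $\partial_y^2$ on $\R$ and on $\T_L$ are $G_s$ and $G_s^L$. A spatial or temporal \emph{grid of step $a$} is $z_i=z_0+(0,ia)$ or $z_i=z_0+(ia,0)$, and $\Delta_iZ=Z(z_{i+1})-Z(z_i)$.

We use the following known facts.

\begin{itemize}
\item \emph{Equilibrium} (\cite[Section 2.5]{Be}, \cite[Chapter 6]{Ce}, \cite{Si}). On $\T_L$, equation \eqref{R} is well posed and defines a Markov process. Its unique invariant law $\nu_{L,m}$ is reversible. It is the Gibbs measure with formal density $\exp(-\int(\phi'^2+\frac12\phi^4-m\phi^2)dy)$, that is, the Feynman--Kac measure on loops of length $L$ for
\[
H_m=-\tfrac14\partial_x^2+\tfrac12x^4-mx^2\quad\text{on }L^2(\R).
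\]
In particular,
\begin{equation}\label{gibbs}
\frac{d\nu_{L,m}}{d\nu_{L,0}}=\frac{\Tr e^{-LH_0}}{\Tr e^{-LH_m}}\exp\Bigl(m\int_{\T_L}\phi^2dy\Bigr).
\end{equation}
The linearized flow has norm at most $e^s$ on $L^2(\T_L)$. By the Bismut--Elworthy--Li formula, the transition laws at time one therefore satisfy
\begin{equation}\label{BEL}
\|P_1(\phi_0,\cdot)-P_1(\phi_0',\cdot)\|_\TV\le e\,\|\phi_0-\phi_0'\|_{L^2(\T_L)}.
\end{equation}

\item \emph{The quartic oscillator} (\cite{RS,Si}). The operator $e^{-H_m}$ has finite trace. The eigenvalues $E_0(m)<E_1(m)<\cdots$ of $H_m$ are simple and analytic in $m$. Let $\psi_n$ be the normalized eigenfunctions of $H_0$, and put
\[
\omega_n=E_n(0)-E_0(0),\qquad \mu_k=\int x^k\psi_0^2\,dx,\qquad
\varsigma^2=2\sum_{n\ge1}\frac{\langle\psi_n,x^2\psi_0\rangle^2}{\omega_n}\in(0,\infty).
\]
The virial theorem and second-order perturbation theory give
\begin{equation}\label{osc}
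\tfrac14\int\psi_0'^2\,dx=\mu_4,\qquad E_0(m)=E_0(0)-\mu_2m-\tfrac12\varsigma^2m^2+O(|m|^3).
\end{equation}
As $L\to\infty$, the finite-dimensional laws of $\nu_{L,0}$ converge to those of the \emph{ground state process}. This is the stationary reversible Markov process with marginal $\psi_0^2$ and generator $-\psi_0^{-1}(H_0-E_0(0))\psi_0$.

\item \emph{Malliavin calculus} (\cite{Nu,NP}). On $\T_L$, given the initial condition, $D_{z'}\phi(z)$ is the fundamental solution of the linearized equation:
\begin{equation}\label{K}
\cK(z,z')=\mathbf 1_{s'<s}\,G^L_{s-s'}(y-y')\,\E^{\rm br}\exp\int_{s'}^s\bigl(m-3\phi(\tau,B_\tau)^2\bigr)d\tau .
\end{equation}
Here $\E^{\rm br}$ averages over an independent Brownian bridge $B$ from $z'$ to $z$, for the generator $\partial_y^2$. We use the Clark--Ocone formula and the Poincar\'e inequality $\E|F-\E F|^4\le C\,\E\|DF\|^4$. The Skorokhod integral $\dv$ satisfies $\E\langle DF,U\rangle=\E[F\dv U]$ and $\|\dv U\|_2\le\|U\|_{1,2}$, where $\|\cdot\|_{1,p}$ is the Malliavin--Sobolev norm.

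\item \emph{The linear equation.} Let $\cG=(\partial_s-\partial_y^2+1)^{-1}$ be the convolution with $\mathbf 1_{s>0}e^{-s}G_s(y)$. The stationary Gaussian field $X=\cG\xi$ has spatial and temporal covariances
\begin{equation}\label{covX}
\frac14e^{-|y|}\qquad\text{and}\qquad\frac1{4\sqrt\pi}\int_{|s|}^\infty\tau^{-1/2}e^{-\tau}d\tau .
\end{equation}
Suppose that $\sup_z\|g(z)\|_p\le C_pK$ for all $p$. Since $\|\partial_y^jG_s\|_{L^1}\le Cs^{-j/2}$, the field $U=\cG g$ satisfies, on grids of step $a\le1$,
\begin{equation}\label{smooth}
\|U(z_i)\|_p\le CK,\qquad
\begin{cases}
\|\Delta_iU\|_p\le CKa,\ \ \|\Delta_{i+1}U-\Delta_iU\|_p\le CKa^{7/4}&\text{in space},\\
\|\Delta_iU\|_p\le CKa^{7/8}&\text{in time}.
\end{cases}
\end{equation}
\end{itemize}

\section{Analysis of the limit field $\Phi$}

The drift $-\phi^3$ has no linear restoring force. It still produces exponential relaxation, uniformly in the volume, because the noise keeps $\phi$ from staying near zero. We prove this first, and then turn to increments and variations.

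\subsection{Damping and construction}

\begin{lemma}\label{lem:apriori}
Every solution satisfies $\|\phi(s,y)\|_p\le C$ and $\E\bigl[|\phi(s+\frac14,y)|^p\,\big|\,\cF_s\bigr]\le C$.
\end{lemma}

The proof is in Appendix A.

\begin{lemma}\label{lem:damp}
For every solution $\phi$, every deterministic continuous path $b$ and all $s<s'$,
\[
\Bigl\|\exp\Bigl(-\frac34\int_s^{s'}\phi(\tau,b(\tau))^2d\tau\Bigr)\Bigr\|_p\le Ce^{-c(s'-s)},
\]
with constants that do not depend on $b$.
\end{lemma}

\begin{proof}
Let $\tau\ge s+\frac12$ and $0<\eta\le\frac14$. The mild formulation on $[\tau-\eta,\tau]$ writes $\phi(\tau,y)$ as a sum of three terms. The first is $\cF_{\tau-\eta}$-measurable. The second is Gaussian, independent of $\cF_{\tau-\eta}$, with variance at least $c\sqrt\eta$. The third, $R$, satisfies $\E[|R|\,|\,\cF_s]\le C\eta$ by Lemma \ref{lem:apriori}. Hence
\[
\PP\bigl(|\phi(\tau,y)|\le\sqrt\eta\,\big|\,\cF_s\bigr)\le C\eta^{1/4}+C\eta^{1/2}.
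\]
Fixing a small $\eta$, we obtain
\begin{equation}\label{anti}
\E[\phi(\tau,y)^2\wedge1\,|\,\cF_s]\ge c .
\end{equation}
So $J=\int_s^{s+1}\phi(\tau,b(\tau))^2\wedge1\,d\tau$ lies in $[0,1]$ and $\E[J|\cF_s]\ge c/2$. Since $e^{-3J/4}\le1-J/2$, conditioning on successive unit intervals proves the claim for the first moment. The variable is at most one, so the claim follows for every $p$.
\end{proof}

In particular, the kernel \eqref{K} satisfies
\begin{equation}\label{Kbound}
\|\cK(z,z')\|_p\le Ce^{(m-c)(s-s')}G^L_{s-s'}(y-y').
\end{equation}
For a point $z$ of a space--time rectangle $Q$, let $d(z)$ be its distance to the bottom and the two sides of $Q$.

\begin{proposition}\label{prop:FK}
Let $\phi$ be a solution. Let $w,q,g$ be continuous random fields on $Q$ with $q\ge\frac34\phi^2$ and $(\partial_s-\partial_y^2+q)w=g$ in the sense of distributions. Then
\[
\|w(z)\|_p\le C\sup_Q\|g\|_{2p}+Ce^{-cd(z)}\sup_Q\|w\|_{2p}.
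\]
Consequently, two solutions with parameters $m_1,m_2$, whose noises agree on $Q$, satisfy
\begin{equation}\label{comp}
\|\phi_1(z)-\phi_2(z)\|_p\le C\bigl(|m_1|+|m_2|+e^{-cd(z)}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Let $B$ be an independent Brownian motion with generator $\partial_y^2$, started at $y$. Let $\tau_*$ be the exit time of $Z_\tau=(s-\tau,B_\tau)$ from $Q$. The Feynman--Kac formula gives
\[
w(z)=\E^B\Bigl[e^{-\int_0^{\tau_*}q(Z)}w(Z_{\tau_*})+\int_0^{\tau_*}e^{-\int_0^\tau q(Z)}g(Z_\tau)\,d\tau\Bigr].
\]
Apply Minkowski's inequality, and then H\"older's inequality and Lemma \ref{lem:damp} for each fixed path $B$. The first claim follows, because $\E^Be^{-c\tau_*}\le e^{-cd(z)}+2e^{-\sqrt c\,d(z)}$. For \eqref{comp}, take $g=m_1\phi_1-m_2\phi_2$ and $q=\phi_1^2+\phi_1\phi_2+\phi_2^2\ge\frac34\phi_2^2$.
\end{proof}

Now let $m=0$. By \eqref{comp}, the solutions driven by $\xi^{[-L/2,L/2)}$ and started from zero at time $-n$ converge in $L^p(\Omega)$ at each point as $n\to\infty$. The limit $\Phi^L$ is a stationary solution, so its law at a fixed time is $\nu_{L,0}$. Again by \eqref{comp}, $\Phi^L$ converges as $L\to\infty$ to a field $\Phi$. Passing to the limit in the mild equation gives
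\begin{equation}\label{XY}
\Phi=X+Y,\qquad Y=\cG(\Phi-\Phi^3).
\end{equation}
Together with \eqref{smooth}, this yields
\begin{equation}\label{holder}
\|\Phi(z)-\Phi(z')\|_p\le C\bigl(|s-s'|^{1/4}+|y-y'|^{1/2}\bigr),
\end{equation}
and the same argument applies to $\Phi^L$, uniformly in $L\ge1$. In particular these fields have continuous versions.

By \eqref{comp}, $\Phi$ is the only stationary solution with $m=0$ driven by $\xi$. It therefore commutes with space--time shifts of the noise. Its spatial section $\Phi(0,\cdot)$ is the ground state process.

\begin{corollary}\label{cor:local}
Let $\Phi_R(z)$ be the conditional expectation of $\Phi(z)$ given the noise on $z+[-R,R]^2$. Then $\|\Phi(z)-\Phi_R(z)\|_p\le Ce^{-cR}$. If $F_i$ is a fixed polynomial in the values of $\Phi$, $\Phi_R$ and $X$ at three consecutive points $z_i,z_{i+1},z_{i+2}$ of a grid of step $a$, then, uniformly in $R$,
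\begin{equation}\label{mix}
|\Cov(F_0,F_j)|\le Ce^{-ca|j|},\qquad |j|\ge3 .
\end{equation}
\end{corollary}

\begin{proof}
For $R\ge1$, apply \eqref{comp} to $\Phi$ and to the solution with $m=0$ that starts from zero at time $s-R$ and is driven by $\xi^{[y-R,y+R)}$. This gives the first claim. Its analogue for $X$ is immediate from the kernel of $\cG$. For \eqref{mix}, condition each value on the noise in the square of half-side $a|j|/6$ around its point. This changes $F_0$ and $F_j$ by $O(e^{-ca|j|})$ in $L^2$ and makes them independent.
\end{proof}

\subsection{Spatial and temporal increments}

Define
\[
\gamma(r)=\E(\Phi(0,r)-\Phi(0,0))^2,\qquad \kappa_k(h)=\E(\Phi(h,0)-\Phi(0,0))^k,
\]
\[
\Gamma(r)=\frac r{2\gamma(r)},\qquad \Psi(h)=\frac{3h}{\pi\kappa_4(h)}.
\]

\begin{proposition}\label{prop:second}
Each of the functions $g=\gamma$ and $g=\kappa_2$ satisfies $0\le ag'(a)\le g(a)$ and $a^2|g''(a)|\le2g(a)$. As $a\to\infty$, $g(a)\to2\mu_2$ and $ag'(a)\to0$. As $a\to0$,
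\[
\gamma(a)\sim a/2,\quad a\gamma'(a)/\gamma(a)\to1,\qquad \kappa_2(a)\sim\sqrt{a/\pi},\quad a\kappa_2'(a)/\kappa_2(a)\to\tfrac12 .
\]
Moreover, $\Gamma(r)=1+2\mu_4r+o(r)$ as $r\to0$, and $cr\le\Gamma(r)-1\le Cr$ for all $r>0$.
\end{proposition}

\begin{proof}
With $c_n=\langle\psi_n,x\psi_0\rangle$, we have $\gamma(r)=2\sum_{n\ge1}c_n^2(1-e^{-\omega_nr})$. The identity $(H_0-E_0(0))(x\psi_0)=-\frac12\psi_0'$ and \eqref{osc} give $\sum c_n^2\omega_n=\frac14$ and $\sum c_n^2\omega_n^2=\mu_4$. Thus $0<\gamma(r)<r/2$, $\gamma(r)=r/2-\mu_4r^2+o(r^2)$ and $\gamma(\infty)=2\mu_2$. This proves the statements on $\Gamma$.

By reversibility, the temporal covariance of $\Phi^L$ is completely monotone, and so is its pointwise limit. This limit is continuous, and it vanishes at infinity by Corollary \ref{cor:local}. Hence $\kappa_2$, like $\gamma$, has the form $\int(1-e^{-\lambda a})\,n(d\lambda)$, with $n$ a measure of mass $2\mu_2$ on $(0,\infty)$. The derivative bounds and the limits at infinity follow. The equivalent of $\kappa_2$ at zero comes from \eqref{XY}, \eqref{covX} and \eqref{smooth}. By concavity, the equivalents at zero may be differentiated.
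\end{proof}

The fourth moment has no such spectral representation. To handle it, we condition on the field at the middle of the time interval.

\begin{proposition}\label{prop:fourth}
We have $\kappa_4(h)<3h/\pi$ for every $h>0$. Moreover, $\Psi(h)=1+2\mu_2h+O(h^{5/4})$ as $h\to0$, and $ch\le\Psi(h)-1\le Ch$ for all $h>0$.
\end{proposition}

\begin{proof}
Put $\ell=h/2$. By reversibility, $\Phi^L(\ell,0)$ and $\Phi^L(-\ell,0)$ are conditionally independent and identically distributed given $\Phi^L(0,\cdot)$. Their difference thus has the law of $\phi_1(\ell,0)-\phi_2(\ell,0)$, where $\phi_1,\phi_2$ start from the same $\phi_0\sim\nu_{L,0}$ and have independent noises.

By the Clark--Ocone formula and \eqref{K}, this difference is the terminal value of a continuous martingale $M$ with $M_0=0$ and $d\langle M\rangle_s=\eta_s\,ds$, where
\[
\eta_s=\sum_{j=1}^2\int_{\T_L}G^L_{\ell-s}(y)^2\,\theta_j(s,y)^2dy,\qquad
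\theta_j(s,y)=\E\Bigl[\E^{\rm br}e^{-3\int_s^\ell\phi_j(\tau,B_\tau)^2d\tau}\Big|\cF_s\Bigr]\in[0,1].
\]
Let $\bar\eta_s=2\|G^L_{\ell-s}\|_{L^2}^2$ and $b_s=\int_s^\ell\bar\eta_\tau d\tau$. Then $\eta_s\le\bar\eta_s$. Also $\bar\eta_s\ge(2\pi(\ell-s))^{-1/2}$, with equality in the limit $L\to\infty$. It\^o's formula for $M_s^4+6b_sM_s^2+3b_s^2$ gives
\begin{equation}\label{ito}
\E M_\ell^4=3b_0^2-6\int_0^\ell\E\bigl[(\bar\eta_s-\eta_s)(M_s^2+b_s)\bigr]ds .
\end{equation}

\emph{The strict inequality.} We have $1-e^{-3\int_s^\ell\phi_j^2}\ge\frac12\int_s^{\ell\wedge(s+1)}\phi_j^2\wedge1$. By \eqref{anti} and stationarity, $\E(1-\theta_j^2)\ge c\min(\ell-s,1)$. Since $\bar\eta_sb_s\ge1/\pi$, the integral in \eqref{ito} is at least $c\int_0^\ell\min(\tau,1)d\tau$, uniformly in $L$. As $L\to\infty$, $b_0^2\to h/\pi$, and therefore $\kappa_4(h)<3h/\pi$.

\emph{The expansion.} Let $\ell\le1$. From $|1-e^{-x}-x|\le x^2$ for $x\ge0$ and \eqref{holder},
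\[
\bigl\|1-\theta_j(s,y)^2-6(\ell-s)\phi_0(0)^2\bigr\|_2\le C\ell^{5/4}+C\int_s^\ell\E^{\rm br}|B_\tau|^{1/2}d\tau,
\]
where $|B_\tau|$ is the distance to $0$ in $\T_L$. Averaging the bridges against $G^L_{\ell-s}(y)dy$ produces a Brownian motion run backwards from $(\ell,0)$. Since $\sup G^L_{\ell-s}\le C\bar\eta_s$, we get
\[
\bigl\|\bar\eta_s-\eta_s-6(\ell-s)\bar\eta_s\,\phi_0(0)^2\bigr\|_2\le C\ell^{5/4}\bar\eta_s .
\]
Furthermore $\|M_s^2+b_s\|_2\le Cb_0$, and $\E[M_s^2+b_s|\phi_0]=b_0-\E[\int_0^s(\bar\eta-\eta)|\phi_0]$ equals $b_0(1+O(\ell))$ in $L^2$. Hence \eqref{ito} becomes
\[
\E M_\ell^4=3b_0^2-36\,b_0\,\E\phi_0(0)^2\int_0^\ell(\ell-s)\bar\eta_s\,ds+O(\ell^{5/4}b_0^2).
\]
As $L\to\infty$, the last integral tends to $\frac\ell3\sqrt{h/\pi}$. So $\kappa_4(h)=\frac{3h}\pi\bigl(1-2\mu_2h+O(h^{5/4})\bigr)$.

Finally, $\kappa_4$ is continuous and positive, and $\kappa_4(\infty)=2\mu_4+6\mu_2^2$ by Corollary \ref{cor:local}. Thus $(\Psi(h)-1)/h$ is continuous and positive, with positive finite limits at $0$ and $\infty$.
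\end{proof}

\subsection{Fluctuations of the variations}

For a field $Z$ and a grid of step $a$, set
\[
V_N(Z)=\frac{1}{N\,\E(\Delta_0\Phi)^k}\sum_{i=0}^{N-1}(\Delta_iZ)^k .
\]
We consider three cases: (S2), a spatial grid with $k=2$, and (T2), (T4), a temporal grid with $k=2,4$. For $a\le1$, the moment $\E(\Delta_0\Phi)^k$ is of order $a$, $a^{1/2}$ and $a$, respectively. For $a\ge1$, it is bounded above and below.

\begin{lemma}\label{lem:pert}
Let $a\le1$, let $Z$ be $X$ or $\Phi$, and let $U$ satisfy \eqref{smooth} on $z_0,\dots,z_N$ with $K\le1$. Then
\[
N\bigl(V_N(Z+U)-V_N(Z)\bigr)=R_*+\sum_iR_i,
\]
where the sum has at most $N$ terms and $\|R_*\|_2\le CK$. We have $\|R_i\|_2\le CKa^{3/4}$ in space and $\|R_i\|_2\le CKa^{5/8}$ in time. Each $R_i\,\E(\Delta_0\Phi)^k$ is a fixed polynomial in the values of $Z$ and $U$ at $z_i,z_{i+1},z_{i+2}$.
\end{lemma}

\begin{proof}
In time, expand the power and use $\|\Delta_iZ\|_p\le Ca^{1/4}$ and $\|\Delta_iU\|_p\le CKa^{1/4+5/8}$. In space, put $P=2Z+U$ and sum by parts:
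\[
\sum_{i=0}^{N-1}\Delta_iP\,\Delta_iU=P(z_N)\Delta_{N-1}U-P(z_0)\Delta_0U-\sum_{i=0}^{N-2}P(z_{i+1})(\Delta_{i+1}U-\Delta_iU).
\]
Then divide by $\gamma(a)\asymp a$ and use \eqref{smooth}.
\end{proof}

Let $\rho(j)=\frac12(|j+1|^{1/2}+|j-1|^{1/2}-2|j|^{1/2})$ and $\Sigma_k=\sum_{j\in\mathbb Z}\rho(j)^k$.

\begin{proposition}\label{prop:clt}
In each of the three cases, $\|V_N(\Phi)-1\|_2\le CN^{-1/2}$ for all $N$ and $a$. The limit $v(a)^2=\lim_NN\Var V_N(\Phi)$ exists and extends continuously to $[0,\infty]$. If $a=a_N\to a_*\in[0,\infty]$, then
\[
\sqrt N\,(V_N(\Phi)-1)\Rightarrow\cN(0,v(a_*)^2).
\]
The value $v(0)^2$ is $2$ for {\rm(S2)}, $2\Sigma_2$ for {\rm(T2)}, and $8\Sigma_2+\frac83\Sigma_4$ for {\rm(T4)}. If $k=2$, then $v\ge1$.
\end{proposition}

\begin{proof}
\emph{Steps bounded away from zero.} By \eqref{mix}, the covariances of the summands are bounded by $Ce^{-c|j|}$. Each is continuous in $a$, and converges as $a\to\infty$ because the values $\Phi(z_i)$ become independent. This gives the $L^2$ bound in this range, and the existence and continuity of $v$ on $(0,\infty]$.

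Replacing $\Phi$ by $\Phi_R$ changes $\sqrt N(V_N-\E V_N)$ by a variable of variance at most $C\sum_j\min(e^{-cR},e^{-c|j|})$. This tends to zero as $R\to\infty$, uniformly in $N$. For fixed $R$, the new summands have bounded moments and a bounded range of dependence, so they obey the central limit theorem. This settles the case $a_*>0$.

\emph{Small steps.} Let $a\le1$, and apply Lemma \ref{lem:pert} to $\Phi=X+Y$. By \eqref{mix},
\[
\sum_j|\Cov(R_0,R_j)|\le C\sum_j\min\bigl(a^{5/4},a^{-2}e^{-ca|j|}\bigr)\le Ca^{1/4}\log(2/a).
\]
Therefore
\begin{equation}\label{PhiX}
N\Var\bigl(V_N(\Phi)-V_N(X)\bigr)\le Ca^{1/4}\log(2/a)+C/N .
\end{equation}
Let $\rho_a$ be the correlation function of the Gaussian sequence $\Delta_iX$. The covariances \eqref{covX} are completely monotone, so $-\rho_a(j)$ is nonnegative and nonincreasing for $j\ge1$. Telescoping gives $\sum_j\rho_a(j)=0$. Hence $\sum_j|\rho_a(j)|=2$ and $|\rho_a(j)|\le1/|j|$. In particular $N\Var V_N(X)\le C$.

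As $a\to0$, $\rho_a(j)$ tends to $\mathbf 1_{j=0}$ in space and to $\rho(j)$ in time, and $\E V_N(X)\to1$. The Hermite expansions of $x^2$ and $x^4$ and dominated convergence give the stated limit variances. The squared norms of the contractions of the chaos kernels of $\sqrt N\,V_N(X)$ are at most $CN^{-1}(\sum_j|\rho_a(j)|)^3$. So the fourth moment theorem gives asymptotic normality, as in the proof of the Breuer--Major theorem in \cite[Chapter 7]{NP}. By \eqref{PhiX}, these conclusions pass to $\Phi$, and $v$ is continuous at zero.

\emph{The bound $v\ge1$.} Let $F_i$ be the squared increments of a function of a stationary reversible Markov process with semigroup $(P_s)$. Conditioning $F_0$ on the initial state or on the final state gives the same function $g$. So $\Cov(F_0,F_j)=\Cov(g,P_{(j-1)a}g)\ge0$ for $j\ge1$. Given the state at the midpoint, the increment is a difference of two independent copies of one variable, with some variance $\sigma^2$. So $\E F_0^2\ge8\E\sigma^4\ge2(\E F_0)^2$.

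These inequalities hold for the ground state process and for $\Phi^L(\cdot,0)$, and they persist as $L\to\infty$. Thus $v^2\ge\Var F_0/(\E F_0)^2\ge1$.
\end{proof}

\section{Parameter Estimation}

We use the two observation schemes of \cite{COT}. Put $A=A_2-A_1>0$ and $\delta=A/N$. In the spatial scheme, $t\in(0,T]$ is fixed, $A<1$, and we observe $u(t,A_1+i\delta)$ for $0\le i\le N$. In the temporal scheme, $x$ is fixed, $0<A_1<A_2\le T$, and we observe $u(A_1+i\delta,x)$. In all limits $N\to\infty$, the diffusivity $\eps=\eps_N$ is an arbitrary sequence in $(0,1]$.

\subsection{Scaling property and comparison with $\Phi$}

\begin{proposition}[Scaling property]\label{prop:scale}
Let $m=\eps^{1/3}$ and $L=m^{-2}$. The field $\phi(s,y)=m^{1/2}u(ms,m^2y)$ solves \eqref{R} on $\T_L$ with zero initial condition. The two observation grids become grids of steps
\[
r=\delta\eps^{-2/3}\quad\text{in space},\qquad h=\delta\eps^{-1/3}\quad\text{in time}.
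\]
\end{proposition}

\begin{proof}
Multiply \eqref{AC} by $m^{3/2}$. Its five terms become $\partial_s\phi$, $\partial_y^2\phi$, $m\phi$, $-\phi^3$ and $m^{3/2}\dot W(ms,m^2y)$. The last one is a white noise.
\end{proof}

We may assume that $\phi$ is defined for all $s\ge0$ and is driven by $\xi^I$, where $I$ has length $L$ and is centered on the grid. This couples $\phi$ with $\Phi$.

\begin{proposition}\label{prop:couple}
In the cases {\rm(S2)}, {\rm(T2)} and {\rm(T4)}, for all $N$ and $\eps\in(0,1]$,
\begin{equation}\label{L2}
\|V_N(\phi)-1\|_2\le CN^{-1/2}.
\end{equation}
In time, if $h\to h_*\in[0,\infty]$, then $\sqrt N(V_N(\phi)-1)\Rightarrow\cN(0,v(h_*)^2)$. In space, if $r\to r_*\in[0,\infty]$, then
\[
\sqrt N(V_N(\phi)-1)\Rightarrow\cN\bigl(\sqrt A\,\beta(r_*),v(r_*)^2\bigr).
\]
The function $\beta$, defined in \eqref{beta}, is continuous on $[0,\infty]$ and vanishes at both endpoints.
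\end{proposition}

\begin{proof}
Let $w=\phi-\Phi$, and let $d$ be the distance to the boundary of $[0,\infty)\times I$. Every grid point has $d\ge c_0/m$, where $c_0>0$ depends only on the observation window. By \eqref{comp}, $\|w\|_p\le Cm$ on the region $Q'=\{d\ge c_0/(2m)\}$. The same bound then holds on $Q'$ for
\[
g=(\partial_s-\partial_y^2+1)w=m\phi+w-(\phi^3-\Phi^3).
\]
Let $\chi$ be a smooth cutoff of fixed shape, supported within distance $c_0/2$ of a grid point and equal to one within distance $c_0/4$. Then
\[
\chi w=\cG\bigl(\chi g+w\,\partial_s\chi+w\,\partial_y^2\chi\bigr)-2\partial_y\cG(w\,\partial_y\chi).
\]
Within distance $c_0/8$ of the grid point, the last term is smooth, with derivatives of order $m$ in $L^p(\Omega)$. So $w$ satisfies \eqref{smooth} with $K=m$ when $a\le c_0/16$. For $c_0/16<a\le1$, this follows directly from $\|w\|_p\le Cm$.

Put $D_N=V_N(\phi)-V_N(\Phi)$. Use Lemma \ref{lem:pert} for $a\le1$, and $\|w\|_p\le Cm$ for $a>1$. Since $m=\delta/h$ in time and $m=\sqrt{\delta/r}$ in space, we obtain
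\begin{align*}
\|D_N\|_2&\le Cm(h\wedge1)^{5/8}+C/N\le CN^{-5/8}&&\text{in time},\\
\|D_N\|_2&\le Cm(r\wedge1)^{3/4}+C/N\le CN^{-1/2}(r^{1/4}\wedge r^{-1/2})+C/N&&\text{in space}.
\end{align*}
With Proposition \ref{prop:clt}, this proves \eqref{L2}, the temporal limit, and the spatial limit for $r_*\in\{0,\infty\}$.

It remains to treat $0<r_*<\infty$, where $m\to0$. Define $\cK$ by \eqref{K} with $\Phi$, $G$ and $m=0$, and let $w_1=\cK\Phi$. By Lemma \ref{lem:damp}, $w_1$ is a stationary field with bounded moments. It satisfies $w_1=\cG(\Phi+w_1-3\Phi^2w_1)$, and hence
\[
(\partial_s-\partial_y^2+3\Phi^2)(w-mw_1)=mw-3\Phi w^2-w^3 .
\]
Proposition \ref{prop:FK} on $Q'$ gives $\|w-mw_1\|_p\le Cm^2$ on the grid. Since $m\sqrt N=\sqrt{A/r}$,
\[
\sqrt N\,D_N=\frac{2\sqrt A}{\sqrt r\,\gamma(r)}\cdot\frac1N\sum_{i=0}^{N-1}\Delta_i\Phi\,\Delta_iw_1+o_\PP(1).
\]
The field $w_1$ commutes with shifts of the noise. By martingale convergence, its conditional expectations on growing squares converge to it in $L^p$. As in Corollary \ref{cor:local}, the covariances of the summands therefore tend to zero with the lag, uniformly for $r$ near $r_*$. So $\sqrt ND_N\to\sqrt A\,\beta(r_*)$ in probability, where
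\begin{equation}\label{beta}
\beta(r)=\frac{2\,\E[\Delta_0\Phi\,\Delta_0w_1]}{\sqrt r\,\gamma(r)} .
\end{equation}
This function is continuous and is $O(r^{-1/2})$ at infinity. By stationarity and \eqref{smooth},
\[
\E[\Delta_0\Phi\,\Delta_0w_1]=-\E[\Phi(z_1)(\Delta_1w_1-\Delta_0w_1)]=O(r^{7/4}),
\]
so $\beta(r)=O(r^{1/4})$ at zero.
\end{proof}

\begin{remark}[Physical interpretation]
For small $\eps$, the solution of \eqref{AC} has amplitude $\eps^{-1/6}$, correlation length $\eps^{2/3}$ and correlation time $\eps^{1/3}$. It decorrelates over distances much shorter than $\sqrt\eps$. The term $+u$, which creates the two wells, is a perturbation of relative size $\eps^{1/3}$.
\end{remark}

\subsection{Spatial estimator}

Let $S_{N,t}$ be the sum of the $N$ squared increments of the spatial observations. The estimator of \cite{COT} is $\widehat\eps_{N,t}=A/(2S_{N,t})$.

\begin{theorem}[Bias and thresholds for the spatial estimator]\label{thm:S}
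For all $N$ and $\eps\in(0,1]$,
\[
\E\Bigl[1\wedge\log^2\frac{\widehat\eps_{N,t}}{\eps\,\Gamma(r)}\Bigr]\le\frac CN .
\]
\begin{enumerate}
\item[(a)] $\widehat\eps_{N,t}/\eps\to1$ in probability if and only if $N\eps^{2/3}\to\infty$.
\item[(b)] If $\sqrt N\,r\to\lambda<\infty$, then $\sqrt N(\widehat\eps_{N,t}/\eps-1)\Rightarrow\cN(2\mu_4\lambda,2)$. If $\sqrt N\,r\to\infty$, this variable tends to $+\infty$ in probability. Thus it has a centered normal limit if and only if $N\eps^{4/3}\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:scale}, $S_{N,t}=Nm^{-1}\gamma(r)V$, where $V=V_N(\phi)$ in the case (S2). Since $\delta=m^2r$, we have $\widehat\eps_{N,t}/\eps=\Gamma(r)/V$. The first bound follows from \eqref{L2} and $1\wedge|\log V|\le C|V-1|$. Part (a) follows from $\Gamma(r)-1\asymp r$. For (b), write
\[
\sqrt N\Bigl(\frac{\widehat\eps_{N,t}}\eps-1\Bigr)=\frac{\sqrt N(\Gamma(r)-1)-\sqrt N(V-1)}V
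\]
and apply Propositions \ref{prop:second} and \ref{prop:couple}.
\end{proof}

When the grid is too coarse, the amplitude of the observations still carries information on $\eps$. One equation covers both fine and coarse grids. The function $\sqrt r\,\gamma(r)$ is an increasing bijection of $[0,\infty)$, and we define
\[
\widetilde\eps_{N,t}=(\delta/\widetilde r)^{3/2},\qquad\text{where}\qquad \sqrt{\widetilde r}\,\gamma(\widetilde r)=\sqrt\delta\,S_{N,t}/N .
\]
Let $\Lambda_1(r)=3\gamma(r)/(\gamma(r)+2r\gamma'(r))$. By Proposition \ref{prop:second}, $\Lambda_1$ is continuous on $[0,\infty]$, with values in $[1,3]$.

\begin{theorem}[The corrected spatial estimator]\label{thm:Sc}
For all $N$,
\[
\sup_{0<\eps\le1}\E\bigl[1\wedge\log^2(\widetilde\eps_{N,t}/\eps)\bigr]\le C/N .
\]
Moreover, along every sequence $\eps_N\in(0,1]$, with the function $v$ of the case {\rm(S2)},
\[
\frac1{v(\widetilde r)}\Bigl(\frac{\sqrt N}{\Lambda_1(\widetilde r)}\log\frac{\widetilde\eps_{N,t}}\eps+\sqrt A\,\beta(\widetilde r)\Bigr)\Rightarrow\cN(0,1).
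\]
\end{theorem}

\begin{proof}
Define $\Theta$ by $\Theta(\log r)=\log(\sqrt r\,\gamma(r))$. Proposition \ref{prop:second} gives $\frac12\le\Theta'\le\frac32$ and $|\Theta''|\le C$. Since $\sqrt\delta\,S_{N,t}/N=\sqrt r\,\gamma(r)V$,
\[
\Theta(\log\widetilde r)-\Theta(\log r)=\log V,\qquad \log(\widetilde\eps_{N,t}/\eps)=-\tfrac32\log(\widetilde r/r).
\]
Hence $|\log(\widetilde\eps_{N,t}/\eps)|\le3|\log V|$, and the risk bound follows from \eqref{L2}.

Taylor's formula gives $\log(\widetilde\eps_{N,t}/\eps)=-\Lambda_1(r)\log V+O(\log^2V)$. Every subsequence has a further subsequence along which $r\to r_*\in[0,\infty]$. Along it, $\widetilde r\to r_*$ in probability. We conclude by Proposition \ref{prop:couple}, the continuity of $\Lambda_1,\beta,v$, and the bound $v\ge1$.
\end{proof}

\subsection{Temporal estimator}

Let $T_{N,x}$ and $Q_{N,x}$ be the sums of the fourth and second powers of the $N$ increments of the temporal observations. The estimator of \cite{COT} is $\widehat\eps_{N,x}=3A/(\pi T_{N,x})$.

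\begin{theorem}[Bias and thresholds for the temporal estimator]\label{thm:T}
For all $N$ and $\eps\in(0,1]$,
\[
\E\Bigl[1\wedge\log^2\frac{\widehat\eps_{N,x}}{\eps\,\Psi(h)}\Bigr]\le\frac CN .
\]
\begin{enumerate}
\item[(a)] $\widehat\eps_{N,x}/\eps\to1$ in probability if and only if $N\eps^{1/3}\to\infty$.
\item[(b)] If $\sqrt N\,h\to\lambda<\infty$, then $\sqrt N(\widehat\eps_{N,x}/\eps-1)\Rightarrow\cN(2\mu_2\lambda,\,8\Sigma_2+\frac83\Sigma_4)$. If $\sqrt N\,h\to\infty$, this variable tends to $+\infty$ in probability. Thus it has a centered normal limit if and only if $N\eps^{2/3}\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $T_{N,x}=Nm^{-2}\kappa_4(h)V$, where $V=V_N(\phi)$ in the case (T4). Since $\delta=mh$, it follows that $\widehat\eps_{N,x}/\eps=\Psi(h)/V$. The proof of Theorem \ref{thm:S} now applies, with Proposition \ref{prop:fourth} in place of Proposition \ref{prop:second}.
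\end{proof}

For the correction we use second powers, because $\kappa_2$ is known to be monotone. Define
\[
\widetilde\eps_{N,x}=(\delta/\widetilde h)^3,\qquad\text{where}\qquad \widetilde h\,\kappa_2(\widetilde h)=\delta\,Q_{N,x}/N .
\]
The function $\Lambda_2(h)=3\kappa_2(h)/(\kappa_2(h)+h\kappa_2'(h))$ is continuous on $[0,\infty]$, with values in $[\frac32,3]$.

\begin{theorem}[The corrected temporal estimator]\label{thm:Tc}
For all $N$,
\[
\sup_{0<\eps\le1}\E\bigl[1\wedge\log^2(\widetilde\eps_{N,x}/\eps)\bigr]\le C/N .
\]
Moreover, along every sequence $\eps_N\in(0,1]$, with the function $v$ of the case {\rm(T2)},
\[
\frac{\sqrt N}{\Lambda_2(\widetilde h)\,v(\widetilde h)}\log\frac{\widetilde\eps_{N,x}}\eps\Rightarrow\cN(0,1).
\]
\end{theorem}

\begin{proof}
Here $\delta Q_{N,x}/N=h\kappa_2(h)V$, where $V=V_N(\phi)$ in the case (T2). The function $\Theta(\log h)=\log(h\kappa_2(h))$ has $1\le\Theta'\le2$ and $|\Theta''|\le C$. Therefore $|\log(\widetilde\eps_{N,x}/\eps)|\le3|\log V|$ and $\log(\widetilde\eps_{N,x}/\eps)=-\Lambda_2(h)\log V+O(\log^2V)$. We conclude as in Theorem \ref{thm:Sc}.
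\end{proof}

Since the sequence $\eps_N$ is arbitrary, Theorems \ref{thm:Sc} and \ref{thm:Tc} give confidence intervals whose coverage converges to the nominal level uniformly in $\eps\in(0,1]$.

\subsection{Optimality of the rate}

As $\eps\to0$, the number of correlation cells in $[0,T]\times\T$ grows like $1/\eps$. We show that no placement of the observations turns this into a better rate.

\begin{theorem}[Lower bound for arbitrary designs]\label{thm:lower}
Fix any $N$ points of $(0,T]\times\T$, and let $P_\eps$ be the law of the values of $u$ at these points. With $C$ depending only on $T$,
\[
\|P_\eps-P_{\eps'}\|_\TV\le C\sqrt N\,|\log(\eps/\eps')|,\qquad \eps,\eps'\in(0,1].
\]
Consequently, with $c=1/(4C)$, every estimator $\check\eps$ and every $\eps_0\in(0,1]$ satisfy
\[
\max_{\eps\in\{\eps_0,\ \eps_0e^{-2c/\sqrt N}\}}P_\eps\bigl(|\log(\check\eps/\eps)|\ge c/\sqrt N\bigr)\ge\tfrac14 .
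\]
\end{theorem}

\begin{proof}
Fix $\eps$ and rescale as in Proposition \ref{prop:scale}. Let $z_1,\dots,z_N$ be the images of the design points. Under this same rescaling, the solution with diffusivity $\theta\eps$ becomes the solution $\phi^\theta$ of \eqref{R} with $\theta\partial_y^2$ in place of $\partial_y^2$. Put $\dot\phi=\partial_\theta\phi^\theta|_{\theta=1}$. We construct a shift of the noise that moves the observations in the same way as $\dot\phi$.

Let $\cH=L^2([0,T/m]\times\T_L)$, with functions extended by zero to negative times. Write $f$, $f'$, $f''$ for the polynomial $(1+m)x-x^3$ and its derivatives, evaluated at $\phi$. Then $\phi=\cG(\xi+f)$ and $\cK=\cG+\cK f'\cG$. The operators $\cG$ and $\cA=\partial_y^2\cG$ have norm at most one on $\cH$, since on each Fourier mode they are convolutions with kernels of $L^1$ norm at most one. Differentiating in $\theta$ gives
\begin{equation}\label{dot}
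\dot\phi=\cG\cA(\xi+f)+\cG(f'\dot\phi).
\end{equation}
Let $k_z\in\cH$ be defined by $\cG e(z)=\langle k_z,e\rangle$. Then \eqref{dot} reads $\dot\phi(z)=\zeta(k_z)$, where
\[
\zeta(e)=\xi(\cA^*e)+\langle f,\cA^*e\rangle+\langle f'\dot\phi,e\rangle,\qquad e\in\cH .
\]
In Appendix B we justify the differentiation and prove that
\begin{equation}\label{tech}
\sup_z\|\phi(z)\|_{1,p}\le C,\qquad \|\zeta(e)\|_{1,4}\le C\|e\|_\cH .
\end{equation}

Let $e_1,\dots,e_n$, with $n\le N$, be an orthonormal basis of the span of $k_{z_1},\dots,k_{z_N}$. Let $\Pi$ be the orthogonal projection on this span. Set
\[
U_0=\sum_{j=1}^n\zeta(e_j)e_j,\qquad U=U_0-f'\,\cG U_0 .
\]
Then $\cK U(z)=\cG U_0(z)=\zeta(\Pi k_z)$. In particular, $\langle D\phi(z_i),U\rangle=\dot\phi(z_i)$ for every $i$. By \eqref{tech}, $\|U_0\|_{1,2}^2\le CN$, and
\[
\|f'\,\cG U_0\|_{1,2}^2\le C\int\|f'(z)\|_{1,4}^2\,\|\zeta(\Pi k_z)\|_{1,4}^2\,dz\le C\int\|\Pi k_z\|_\cH^2\,dz=C\sum_{j=1}^n\|\cG e_j\|_\cH^2\le CN .
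\]
Let $F$ be a bounded smooth function on $\R^N$ with bounded gradient, and let $F^\theta=F(\phi^\theta(z_1),\dots,\phi^\theta(z_N))$. At $\theta=1$,
\[
|\partial_\theta\E F^\theta|=|\E\langle DF^1,U\rangle|=|\E[F^1\dv U]|\le C\sqrt N\,\|F\|_\infty .
\]
This derivative is the derivative with respect to $\log\eps$, so integration proves the first claim.

For the two values of $\eps$ in the second claim, the laws are at distance at most $\frac12$, and the events $\{|\log(\check\eps/\eps)|<c/\sqrt N\}$ are disjoint. The two error probabilities thus add up to at least $\frac12$.
\end{proof}

\subsection{Detection of the double well}

A snapshot contains about $\eps^{-2/3}$ correlation cells, and the term $+u$ perturbs each of them by about $\eps^{1/3}$. The cumulative effect is therefore of the same order as the fluctuations. Let $P_\eps^\pm$ be the law of the whole function $u(t,\cdot)$ when the reaction term in \eqref{AC} is $\pm u-u^3$. The two signs correspond to a double well and a single well.

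\begin{theorem}\label{thm:well}
For every fixed $t>0$, with $Z$ standard normal,
\[
\lim_{\eps\to0}\|P_\eps^+-P_\eps^-\|_\TV=\PP(|Z|\le\varsigma)<1 .
\]
Thus the smallest average error probability of a test between the two potentials tends to $\PP(Z>\varsigma)>0$.
\end{theorem}

\begin{proof}
The rescaled field $\phi$ solves \eqref{R} with parameter $\pm m$. Let $\phi'$ be the solution with the same parameter and noise, started from $\nu_{L,\pm m}$. The Feynman--Kac formula and Lemma \ref{lem:damp} give $\|\phi(s,y)-\phi'(s,y)\|_2\le Ce^{(m-c)s}$. Apply this at $s=t/m-1$, and then use \eqref{BEL}. The law of $\phi(t/m,\cdot)$ is within $C\sqrt L\,e^{-ct/m}\to0$ of $\nu_{L,\pm m}$ in total variation.

Let $J=m\int_{\T_L}(\phi^2-\mu_2)dy$. Near $m=0$, the spectral gap of $H_m$ is bounded below and $\Tr e^{-H_m}$ is bounded. So $\Tr e^{-LH_{\alpha m}}\sim e^{-LE_0(\alpha m)}$ for every fixed $\alpha\in\R$. By \eqref{gibbs}, \eqref{osc} and $Lm^2=1$,
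\[
\int e^{\alpha J}d\nu_{L,0}=e^{-\alpha mL\mu_2}\,\frac{\Tr e^{-LH_{\alpha m}}}{\Tr e^{-LH_0}}\longrightarrow e^{\alpha^2\varsigma^2/2}.
\]
Hence $J\Rightarrow\varsigma Z$ under $\nu_{L,0}$, and the variables $e^{\pm J}$ are uniformly integrable. By \eqref{gibbs},
\[
\|\nu_{L,m}-\nu_{L,-m}\|_\TV\longrightarrow\tfrac12e^{-\varsigma^2/2}\,\E|e^{\varsigma Z}-e^{-\varsigma Z}|=\PP(|Z|\le\varsigma).\qedhere
\]
\end{proof}

\begin{remark}
For constant $\eps$, Theorems \ref{thm:S}(b) and \ref{thm:T}(b) give the asymptotic normality left open in the closing remark of \cite{COT}. Results of this kind for closely related models are in \cite{CKP,CNT,HT}, and the contribution here is the dependence on $\eps$. The functions $\gamma,\kappa_2,v,\beta$ are not elementary, but they contain no parameter and need to be tabulated only once. Theorem \ref{thm:lower} concerns the rate: we do not claim that the corrected estimators have the smallest asymptotic variance.
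\end{remark}

\section{Appendix: two technical estimates}

\subsection*{Appendix A: proof of Lemma \ref{lem:apriori}}

By translation, take $(s,y)=(0,0)$, and let $Q=(0,\frac14]\times(-\frac12,\frac12)$. The driving noise is white on $Q$, because $L\ge1$. Let $Z$ solve the linear heat equation on $Q$ with this noise and with zero initial and boundary values. Then $M=\sup_Q|Z|$ is independent of $\cF_0$ and has all moments.

The continuous function $U=\phi-Z$ satisfies $(\partial_s-\partial_y^2)U=m\phi-\phi^3$. Where $U\ge2M+4$, we have $\phi\ge U/2\ge2$, and the right-hand side is at most $-U^3/16$. The barrier
\[
\overline U(s,y)=2M+4+6\Bigl(s^{-1/2}+\frac1{\frac12-y}+\frac1{\frac12+y}\Bigr)
\]
satisfies $(\partial_s-\partial_y^2)\overline U\ge-\overline U^3/16$, since $6^3/16\ge12$. It is infinite on the bottom and the sides of $Q$. The maximum principle on the set $\{U>\overline U\}$ shows that this set is empty. The same holds for $-U$.

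Thus $|\phi(\frac14,0)|\le3M+C$, which is the conditional bound. It implies the unconditional bound for stationary solutions, and for solutions that started at least $\frac14$ earlier. During the first quarter unit of time after a start from zero, use the barrier without the term $s^{-1/2}$. \qed

\subsection*{Appendix B: proof of (\ref{tech})}

We have $\phi^\theta=\cG_\theta(\xi+(1+m)\phi^\theta-(\phi^\theta)^3)$, where $\cG_\theta$ has kernel $e^{-s}G^L_{\theta s}$. On the space of continuous functions, $\theta\mapsto\cG_\theta$ is smooth in operator norm. The map $\theta\mapsto\cG_\theta\xi$ is almost surely smooth, since its derivatives are H\"older continuous Gaussian fields. The linearization $1-\cG f'$ has the inverse $1+\cK f'$. By the implicit function theorem, $\phi^\theta$ is smooth in $\theta$ and under shifts of the noise by elements of $\cH$. The moment bounds below hold for every $\eps$. They identify these derivatives with Malliavin derivatives, and they allow differentiation under the expectation.

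All times are at most $T/m$, so \eqref{Kbound} gives
\[
\|\cK(z,z')\|_p\le Ce^Te^{-c(s-s')}G^L_{s-s'}(y-y').
\]
The operator $\cJ=\cG\cA=\partial_\theta\cG_\theta|_{\theta=1}$ has kernel $se^{-s}\partial_y^2G_s^L(y)$. Both this kernel and $e^{-cs}G^L_s(y)$ are bounded in $L^1\cap L^2(\R_+\times\T_L)$, uniformly in $L\ge1$. The $L^2$ bounds give $\|\phi(z)\|_{1,p}\le C$ and $\|\cJ\xi(z)\|_p\le C$.

For a random field $g$, let $[g]_{q,p}$ be the $L^q(dz)$ norm of $z\mapsto\|g(z)\|_p$. Call a random operator $\mathcal B$ \emph{admissible} if, for each $p$, there are $p'$ and $C$ such that
\[
[\mathcal Bg]_{q,p}+[\mathcal B^*g]_{q,p}\le C[g]_{q,p'},\qquad q\in\{2,\infty\}.
\]
By the $L^1$ bounds and the inequalities of Minkowski, H\"older and Young, $\cK$ and $\cJ$ are admissible. So is multiplication by a field with bounded moments. Sums and products of admissible operators are admissible.

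Equation \eqref{dot} gives $\dot\phi=(1+\cK f')(\cJ\xi+\cJ f)$, so $\dot\phi$ has bounded moments. The derivative of $\phi$ in a direction $g\in\cH$ is $D_g\phi=\cK g$. Differentiating \eqref{dot} in this direction, we find
\[
D_g\dot\phi=(1+\cK f')\cJ(1+f'\cK)g+\cK f''\dot\phi\,\cK g .
\]
Hence $D_gf=f'\cK g$ and $D_g(f'\dot\phi)=f''\dot\phi\,\cK g+f'D_g\dot\phi$ have the form $\mathcal B_1g$ and $\mathcal B_2g$, with $\mathcal B_1,\mathcal B_2$ admissible. Therefore
\[
D\zeta(e)=\cA^*e+\mathcal B_1^*\cA^*e+\mathcal B_2^*e .
\]
Since $e$ and $\cA^*e$ are deterministic, Minkowski's inequality gives
\[
\bigl\|\,\|D\zeta(e)\|_\cH\bigr\|_4\le[D\zeta(e)]_{2,4}\le C\|e\|_\cH .
\]
Finally, replacing $\xi$ by $-\xi$ changes the signs of $\phi$, $\dot\phi$ and $\zeta(e)$. So $\E\zeta(e)=0$, and the Poincar\'e inequality yields $\|\zeta(e)\|_4\le C\|e\|_\cH$. \qed

\end{document}
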